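# Escaping Bad Local Optima with Soft Rounding $k$-modes: A Phase Transition in the Hyperparameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** SoftModes$(t)$, due to Gavva, Karthik C. S. and Punna, is a variant of $k$-modes that samples its centers. The sampling is noisiest at $t=1$, and $t=\infty$ gives $k$-modes. We ask how long the algorithm takes to leave the standard bad local optimum, in which two centers share one planted cluster while another center serves several. We answer this in the corrupted codewords model with noise $\varepsilon$, $n$ points and $d=n^{\gamma+o(1)}$ features, $0<\gamma<2$. The answer is not monotone in $t$. With $\alpha=4\varepsilon(1-\varepsilon)/(1-2\varepsilon)^2$ and an explicit critical value $t_c$, the escape takes $n^{\alpha+o(1)}$ iterations for $t=1$, at least $\exp(n^{\Omega(1)})$ for $1<t<t_c$, and $(n/\sqrt d)^{\alpha+o(1)}$ for $t_c<t<\infty$. From the same start, $k$-modes needs $\exp(n^{\Omega(1)})$ iterations and $k$-means never escapes.

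## 1. Introduction

The $k$-means algorithm [Llo82] and its categorical counterpart, the $k$-modes algorithm [Hua98], alternate between assigning points to centers and recomputing the centers. With three or more clusters, both can get stuck even on well-separated data. The typical failure is that one true cluster is cut between two centers while two other clusters share a single center. We call such a configuration a *trap*.

Gavva, Karthik C. S. and Punna [GKP22] proposed SoftModes$(t)$, which samples each coordinate of a center with probabilities proportional to the $t$-th powers of the frequencies in its cluster. They also introduced the *corrupted codewords model*, where each point is one of $k$ random binary strings with every bit flipped with probability $\varepsilon$. SoftModes did well in their experiments, and they suggested as a possible reason that its randomness lets it leave bad local optima.

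This raises a quantitative question: *how long does the escape take, and how does that time depend on $t$?* Moving a center from one codeword to another requires changing $\Omega(d)$ bits, so one might expect an exponentially long wait. One might also expect more randomness to shorten the wait. Both expectations are wrong, once an empty cluster is reseeded at the farthest point, as is common in implementations.

**Theorem 1.1** (Informal statement of Theorem 4.1). *Let $\varepsilon<1/4$ and $d=n^{\gamma+o(1)}$ with $0<\gamma<2$. Let $\alpha=4\varepsilon(1-\varepsilon)/(1-2\varepsilon)^2$, and let $t_c>1$ be the solution of*
$$t\,(1-2\varepsilon)\,\frac{(1-\varepsilon)^t-\varepsilon^t}{(1-\varepsilon)^t+\varepsilon^t}=1 .$$
*With high probability, the number of iterations from a trap to the planted clustering is as follows.*

| Algorithm | Iterations |
|---|---|
| SoftModes$(1)$ | $n^{\alpha+o(1)}$ |
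| SoftModes$(t)$, $1<t<t_c$ | at least $\exp(n^{\Omega(1)})$ |
| SoftModes$(t)$, $t_c<t<\infty$ | $(n/\sqrt d)^{\alpha+o(1)}$ |
| $k$-modes | at least $\exp(n^{\Omega(1)})$ |
| $k$-means | $\infty$ |

For example, take $d=n$ and $\varepsilon=0.2$, so that $t_c\approx1.92$. Then $t=1$ needs $n^{16/9+o(1)}$ iterations, $t=2$ needs $n^{8/9+o(1)}$, and $t=1.5$ needs more than any polynomial.

The escape happens when one of the two duplicate centers loses all its points. In each iteration one of them is sampled slightly closer to the codeword than the other, and this advantage is felt by all points at once. As a result, the losing cluster shrinks to $s$ points with probability about $(s/n)^\alpha$.

Below $s\approx\sqrt d$, two systematic effects outweigh the sampling noise. First, the frequencies in a small cluster are noisy, and for $t>1$ rounding turns this noise into a worse center. This repels every point by an amount $Ad/s$. Second, each member helped to build the center, which attracts it by $Bd/s$. If $A>B$, the small cluster loses even its own members. If $0<A<B$, it keeps its members, repels everyone else, and freezes. If $A=0$, it grows back and the contest continues. These are the cases $t>t_c$, $1<t<t_c$ and $t=1$.

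The main difficulty in the proof is that the same data are reused for very many iterations, while the outcome is decided by events of polynomially small probability. We must therefore show that the algorithm does not gradually select a biased subset of the data.

It is asked in [GKP22] whether SoftModes provably outperforms $k$-means in this model. Theorem 1.1 gives such a separation for runs started at a trap. It makes no claim about how often a particular seeding leads to a trap.

### 1.1 Related Works

The analysis in [GKP22] concerns two clusters in a block model, where traps of our kind do not arise. Bad local optima for mixtures with at least three components were constructed in [JZB+16]. Qian, Zhang and Chen [QZC20] showed that, under separation, spurious local minima of $k$-means essentially consist of split and merged clusters. Recovery guarantees for Lloyd's algorithm such as [LZ16] avoid these by assuming a good initialization.

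The closest escape guarantee is that of Hong, Qian, Chen and Zhang [HQCZ22], who detect split and merged clusters and repair them by explicit moves. That is faster than waiting for a center to lose its points. Our subject is what the sampling accomplishes without any merge step. Adding noise to such iterations is an old idea [CD85, ZVG92], but we know of no earlier sharp escape exponents for a randomized Lloyd-type iteration, and no earlier transition like the one at $t_c$.

Two ingredients have appeared before. The attraction $Bd/s$ is the self-influence that Lederman et al. [LSC+26] show can freeze Lloyd's algorithm in high dimension. The opposing term $Ad/s$ is absent for $k$-means. The exponent $\alpha$ is the orthant exponent of equicorrelated Gaussians: $n$ standard Gaussians with common correlation $\varrho$ are all positive with probability $n^{1-1/\varrho+o(1)}$ [RR01, PSZ20]. Here $\varrho=(1-2\varepsilon)^2$.

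## 2. SoftModes in the Corrupted Codewords Model

We write bits as $\pm1$, so that the nearest center in Hamming distance is the one with the largest inner product.

**The model.** Fix $k\ge3$, $\varepsilon\in(0,1/2)$ and $\gamma\in(0,2)$. Let $n\to\infty$ with $d=n^{\gamma+o(1)}$, and put
$$m=n/k,\qquad L=\log n,\qquad \theta=1-2\varepsilon,\qquad \sigma^2=1-\theta^2,\qquad \alpha=\sigma^2/\theta^2 .$$
The codewords $v_1,\dots,v_k\in\{\pm1\}^d$ are independent and uniform. *Class* $a$ consists of $m$ copies of $v_a$, with every bit flipped independently with probability $\varepsilon$.

**Soft rounding.** For finite $t\ge1$, let
$$f(u)=\frac{(1+u)^t-(1-u)^t}{(1+u)^t+(1-u)^t}.$$
For a cluster $J$ with mean $\bar x_J$, let $\mu_J=f(\bar x_J)$, taken coordinatewise. An iteration of SoftModes$(t)$ samples, for each cluster, a center $\mathbf c_J\in\{\pm1\}^d$ with independent coordinates and mean $\mu_J$. It then assigns each point to a nearest center, breaking ties uniformly at random as in [GKP22]. The choice $f=\operatorname{sign}$ gives $k$-modes. We impose no stopping rule.

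**Empty clusters.** The update in [GKP22] is undefined for an empty cluster. In each iteration, after sampling the other centers, we give one empty cluster (if there is any) the center located at a data point farthest from the current centers. Other empty clusters wait for later iterations. The same rule applies to $k$-modes and $k$-means. None of our lower bounds depends on this rule.

**Traps.** A *trap* is a partition into $k$ nonempty clusters of the following form. At least one class is split. Every split class forms exactly two clusters, each with at least $m/L$ points. Every other cluster is a union of whole classes.

**The critical value.** We have $f'(u)=t(1-f(u)^2)/(1-u^2)$ and $f''(u)=2f'(u)(u-tf(u))/(1-u^2)$. Define
$$A=-\tfrac12\theta\sigma^2f''(\theta)=\theta f'(\theta)\big(tf(\theta)-\theta\big),\qquad B=\sigma^2f'(\theta).$$
Then $A-B=f'(\theta)(t\theta f(\theta)-1)$. The quantity $t\theta f(\theta)$ increases with $t$ from $\theta^2$ to $\infty$, and $t_c$ is the value at which it equals $1$. Hence $A=0$ for $t=1$, $0<A<B$ for $1<t<t_c$, and $A>B$ for $t>t_c$.

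**Tools.** The letters $c,C$ denote positive constants that do not depend on $n$, and $\bar\Phi$ is the standard Gaussian tail. We write w.h.p. for "with probability tending to 1". Besides the inequalities of Hoeffding and Bernstein [Ver18], we use two standard results.

- *Cramér's theorem* ([Fel43], [Pet75, Ch. VIII]; for $x<0$ it is the Berry–Esseen theorem). Let $W$ have variance $1$ and be a sum of independent centered variables bounded by $C/\sqrt d$. Uniformly for $x\le d^{1/7}$, both $P(W>x)$ and $P(W\ge x)$ equal $\bar\Phi(x)\big(1+O((1+x_+)^3/\sqrt d)\big)$.
- *Talagrand's inequality* [Tal95]. A convex $1$-Lipschitz function $F$ of independent variables in $[-1,1]$ satisfies $P(|F-EF|>x)\le Ce^{-cx^2}$, with universal constants.

## 3. Theoretical Performance of SoftModes on a Split Class

In this section we run SoftModes with two centers on a single class $y_1,\dots,y_m$. By symmetry we take its codeword to be $\mathbf 1$. A *state* is a partition $\{S,S^c\}$ of $[m]$, where $S$ is the smaller part and $s=|S|\ge1$. The *extinction time* $T$ is the first iteration that leaves one part empty. The statement "$T=n^{b+o(1)}$ w.h.p." means that $\log T/\log n\to b$ in probability.

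**Theorem 3.1.** *Let $0<\varepsilon<1/2$, and start from any state with $s\ge m/L$, possibly depending on the data. Then w.h.p.:*

1. *if $t_c<t<\infty$, then $T=n^{\alpha(1-\gamma/2)+o(1)}$;*
2. *if $1<t<t_c$, then $T\ge\exp(n^c)$;*
3. *if $t=1$, then $T=n^{\alpha+o(1)}$.*

### 3.1 Typical Data

Let $\xi_0=\mathbf 1$ and $\xi_i=y_i-\theta\mathbf 1$. For $0\le i\le m$ and $1\le j\le m$, put
$$g_{ij}=\frac{\langle\xi_i,\xi_j\rangle-\sigma^2d\,1_{i=j}}{\sqrt d}.$$
Let $\bar\xi_J$ and $g_i(J)$ be the averages of $\xi_j$ and $g_{ij}$ over $j\in J$. The *bias* of $J$ is $\beta(J)=\max_{0\le i\le m}|g_i(J)|$.

**Lemma 3.2.** *W.h.p. the following hold for all $0\le i\le m$ and all $J\subseteq[m]$ of size $j\ge1$.*

(a) $\|\bar\xi_J\|^2\le C(d/j+L)$.

(b) $\beta(J)\le C\sqrt{\log(em/j)}$ *and* $\beta([m])\le C\sqrt{L/m}$.

(c) *For every $I\subseteq[m]$ with $1\le|I|\le j$, the average of $g_l(J)$ over $l\in I$ is $O\big(\sqrt{L/|I|}+L/\sqrt d+|I|\sqrt L/j\big)$.*

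(d) *There are deterministic numbers $A_j=A+O(j^{-1/2})$ and $B_j=B+O(j^{-1/2})$ such that*
$$\frac{\langle\xi_i,\mu_J-f(\theta)\mathbf 1\rangle}{\sqrt d}=f'(\theta)g_i(J)+\frac{\sqrt d}{j}\Big(B_j1_{i\in J}-\frac{A_j}{\theta}1_{i=0}\Big)+O\Big(\sqrt{\frac Lj}+\frac L{\sqrt d}\Big).$$
*If $t=1$, then $A_j=0$, $B_j=B$, and there is no error term.*

*Proof.* The coordinates of $\bar\xi_J$ are independent and have sub-Gaussian norm $O(j^{-1/2})$. Let $\psi(z)=f(\theta+z)-f(\theta)-f'(\theta)z$. Then $\psi(z)=f''(\theta)z^2/2+O(|z|^3)$ on its whole domain. So $\|\bar\xi_J\|^2$ and $\langle\xi_i,\psi(\bar\xi_J)\rangle$ are sums of $d$ independent terms of sub-exponential norm $O(1/j)$. By Bernstein's inequality, each is within $C(\sqrt{dL/j}+L)$ of its mean, except with probability $n^{-4j}$. A union bound over $i$ and $J$ makes this simultaneous, and gives (a).

The mean of one term of $\langle\xi_i,\psi(\bar\xi_J)\rangle$ is $f''(\theta)\sigma^2/(2j)+O(j^{-3/2})$ if $i=0$. If $i\in J$, exchangeability shows that it is $E[\bar\xi_{J,1}\psi(\bar\xi_{J,1})]=O(j^{-3/2})$. Otherwise it is $0$. Adding the linear part gives (d).

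Given $\xi_i$, the $g_{il}$ with $l\ne i$ are independent and centered, with bounded sub-Gaussian norm. The variable $g_{ii}$ also has bounded sub-Gaussian norm. Hence $g_i(J)$ has sub-Gaussian norm $O(j^{-1/2})$. A union bound gives (b), since $\binom mj\le(em/j)^j$ and $j\log(em/j)\ge\log m$.

In (c), the indices in $J\cap I$ contribute $O(|I|\sqrt L/j)$, by (b) for singletons. The rest is $\langle\bar\xi_I,\sum_{l\in J\setminus I}\xi_l\rangle/(j\sqrt d)$. Given $\bar\xi_I$, this has sub-Gaussian norm $O(\|\bar\xi_I\|/\sqrt{jd})$. Take a union bound over at most $m^{2j}$ pairs $(I,J)$ and use (a). ∎

We now fix data satisfying Lemma 3.2. All remaining probabilities in this section refer to the algorithm.

### 3.2 A Single Iteration

Fix $0<\delta\le\min(\gamma,2-\gamma)/4$ and let $\zeta=\delta/20$. For a state $S$, put $\kappa=\sqrt d/s$. For $R\in\{S,S^c\}$, let $R^+$ be the set of points assigned to $\mathbf c_R$. Primes refer to the next state, so $S'$ is the smaller of the two sets $R^+$.

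Let $w=(\mathbf c_S-\mathbf c_{S^c})/\sqrt d$, and define
$$a_i=\langle y_i,Ew\rangle,\qquad X_i=a_i+\langle\xi_i,w-Ew\rangle,\qquad Z=-\theta\langle\mathbf 1,w-Ew\rangle .$$
Then $\langle y_i,w\rangle=X_i-Z$. So point $i$ joins $\mathbf c_S$ if $X_i>Z$, and joins $\mathbf c_{S^c}$ if $X_i<Z$. We call $a_i$ the *margin* of $i$. Hoeffding's inequality gives
$$P(|X_i-Z-a_i|\ge x)\le2e^{-x^2/4}.\tag{1}$$

Put $\chi=f'(\theta)m/(m-s)$ and $\tau^2=2\sigma^2(1-f(\theta)^2)$, and define
$$a_{\rm in}=(B_s-A_s)\kappa+\chi\theta g_0(S),\qquad a_{\rm out}=-A_s\kappa+\chi\theta g_0(S).$$

**Lemma 3.3.** *In every state, the variances $\tau_i^2=\operatorname{Var}X_i$ and $\operatorname{Var}Z$ lie in $[c,C]$, and*
$$a_i=a_{\rm in}1_{i\in S}+a_{\rm out}1_{i\notin S}+\chi g_i(S)+O\big(\sqrt{L/s}+n^{-\delta}\big).\tag{2}$$
*The term $\sqrt{L/s}$ is absent if $t=1$. If $s\ge n^\delta$, then $|g_i(S)|\le n^{-\zeta}$ for all but $O(n^{4\zeta})$ points $i$. In that case we also have, up to errors $O(n^{-\zeta})$,*
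$$\tau_i^2=\tau^2,\qquad\operatorname{Var}Z=\tau^2/\alpha,\qquad\operatorname{Cov}(X_i,Z)=0 .$$

*Proof.* To obtain (2), apply Lemma 3.2(d) to $S$ and to $S^c$. Use $\sqrt d/m\le n^{-\delta}$ and the identity $sg_i(S)+(m-s)g_i(S^c)=mg_i([m])$.

If $\lceil n^{4\zeta}\rceil$ points had $g_i(S)>n^{-\zeta}$, they would form a set $I$ violating Lemma 3.2(c). The same holds for the other sign.

Finally, $|f(u)^2-f(\theta)^2|\le C|u-\theta|$, so
$$\tfrac1d\operatorname{Cov}\big(\langle\xi_i,\mathbf c_R\rangle,\langle\xi_l,\mathbf c_R\rangle\big)=(1-f(\theta)^2)\,\tfrac1d\langle\xi_i,\xi_l\rangle+O\big(\|\bar\xi_R\|/\sqrt d\big).$$
Sum over $R$ and use Lemma 3.2(a,b). The term $R=S^c$ alone gives the lower bound on the variances in every state. ∎

For $I\subseteq[m]$, define
$$\Lambda_I(z)=\sum_{i\in I}\bar\Phi\big((z-a_i)/\tau_i\big).$$
This definition is for $R=S$. Whenever we discuss $R^+$ for $R=S^c$, we reverse the signs of $X_i$, $Z$ and all margins.

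The next lemma says that the single variable $Z$ determines how each set is divided.

**Lemma 3.4.** *Fix any state, $R$, $I$, and $L^2\le q\le n^\zeta$. With probability at least $1-e^{-q}$,*
$$\big||R^+\cap I|-\Lambda_I(Z)\big|\le\Lambda_I(Z)/q+q^8 .$$

*Proof.* Let $N(z)=\#\{i\in I:X_i>z\}$. Fix $z$, and put $\Lambda=\Lambda_I(z)$, $h=q^{-2}$ and $K=\lceil4\Lambda+q^{10}\rceil$.

For $|z'-z|\le h$, both $\Lambda_I(z')$ and $EN(z')$ equal $(1+O(q^{-3/2}))\Lambda+O(1)$. Indeed, the terms with $(z-a_i)/\tau_i>L$ contribute $o(1)$ in total. For the other terms Cramér's theorem applies, and a shift by $h$ changes $\bar\Phi$ by a factor $1+O(hL)$.

Consider
$$F(z)=\int_z^\infty\min(K,N(u))\,du=\max_{J\subseteq I,\ |J|\le K}\ \sum_{i\in J}(X_i-z).$$
This is a convex function of $(\mathbf c_S,\mathbf c_{S^c})$. By Lemma 3.2(a), its Lipschitz constant is at most $C\sqrt{K+K^2L/d}\le CKq^{-5}$. By Talagrand's inequality, with probability at least $1-e^{-3q}$ both
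$$G_-=\frac{F(z-h)-F(z)}h\qquad\text{and}\qquad G_+=\frac{F(z)-F(z+h)}h$$
are within $CKq^{-5/2}$ of their means. We also have
$$\min(K,N(z+h))\le G_+\le\min(K,N(z))\le G_-\le N(z-h).$$

On this event $G_-<K$, and so $N(z)\le G_-<K$. It follows that $EG_+\ge EN(z+h)-me^{-3q}$. Therefore, on the same event,
$$|N(z)-\Lambda|\le C(\Lambda q^{-3/2}+q^{15/2}).$$

Take a union bound over a grid of mesh $h$ covering the range of $Z$, which has length $O(\sqrt d)$. If $z_1<Z\le z_2$ are consecutive grid points, then $N(z_2)\le|R^+\cap I|\le N(z_1)$. The lemma follows. ∎

Suppose that $s\ge n^\delta$. Put $p_{\rm in}=\bar\Phi((Z-a_{\rm in})/\tau)$, and define $p_{\rm out}$ in the same way. By Lemmas 3.3 and 3.4, each fixed $I\subseteq S$ satisfies
$$|R^+\cap I|=\big(1+O(L^2n^{-\zeta})\big)\,p_{\rm in}|I|+O(n^{8\zeta})\tag{3}$$
with probability at least $1-e^{-n^\zeta}$. The same holds for $I\subseteq S^c$ with $p_{\rm out}$. We deduce that an iteration creates almost no new bias.

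**Lemma 3.5.** *Let $s\ge n^\delta$. With probability at least $1-e^{-n^\zeta/2}$, either $s'<n^\delta$ or the following hold.*

(i) *If $\kappa\le L^{-2}$, then $\beta(S')=O(1/L)$.*

(ii) *If $\kappa>L^{-2}$, then $g_i(S')=\lambda g_i(S)+O(n^{-\zeta/2})$ for all $0\le i\le m$, where $\lambda=|S'\cap S|/s'$.*

*Proof.* All $|g_{ij}|$ are $O(\sqrt L)$. So for each $i$ we can cut $S$ and $S^c$ into $O(n^\zeta\sqrt L)$ sets on each of which $j\mapsto g_{ij}$ varies by at most $n^{-\zeta}$. Apply (3) to all these sets and to $S$ and $S^c$, for both choices of $R$. If $|R^+|\ge n^\delta$, summing gives
$$\sum_{j\in R^+}g_{ij}=p_{\rm in}\,s\,g_i(S)+p_{\rm out}(m-s)\,g_i(S^c)+O\big(n^{-\zeta/2}|R^+|\big).$$

In case (ii) we have $s/m\le n^{-2\delta+o(1)}$. Hence $g_i(S^c)=O(s\sqrt L/m+\sqrt{L/m})=O(n^{-\delta})$, and the claim follows from (3) for $I=S$.

In case (i), the bound $|R^+|\ge n^\delta$ forces $\max(p_{\rm in},p_{\rm out})\ge1/n$. Since $a_{\rm in}-a_{\rm out}=O(\kappa)$, we get $p_{\rm in}/p_{\rm out}=1+O(\kappa\sqrt L)$. The two main terms then add up to $p_{\rm out}m\,(g_i([m])+O(\kappa L))$, while $|R^+|\sim p_{\rm out}m$. ∎

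Write $\Lambda=\Lambda_{[m]}$, and let $z(x)$ be the solution of $\Lambda(z)=x$. For $q^9\le x\le m/3$, Lemma 3.4 gives
$$P(Z\ge z(x/2))-e^{-q}\le P(|R^+|<x)\le P(Z\ge z(2x))+e^{-q}.\tag{4}$$

**Lemma 3.6.** *Consider a sequence of states with $s\ge n^\delta$, and let $x=n^{b+o(1)}$ with $0<b<1$.*

(a) *If $\max_ia_i\le o(\sqrt L)$, then $P(s'<x)\ge n^{-\alpha(1-b)-o(1)}$.*

(b) *If $|a_{\rm out}|=o(\sqrt L)$, then $P(s'<x)\le n^{-\alpha(1-b)+o(1)}$.*

(c) *Let $L^2\le q\le n^\zeta$, $q^9\le x_1$ and $n^\zeta x_1\le x_2\le m/3$. If $\max_i|a_i|\le d^{1/8}$ and $z(2x_1)\to\infty$, then*
$$P(|R^+|<x_1)\le o(1)\,P(|R^+|<x_2)+2e^{-q}.$$

*Proof.* Let $u_b=\tau\sqrt{2bL}$. By Lemma 3.3 and Cramér's theorem, for each fixed $b>0$,
$$P(Z\ge u_b)=n^{-\alpha b+o(1)}.\tag{5}$$
In (a), take $R=S$. Then $z(x/2)\le(1+o(1))u_{1-b}$. In (b), at least $m/3$ points have $|a_i|=o(\sqrt L)$, so $z(2x)\ge(1-o(1))u_{1-b}$ for both choices of $R$. Both parts now follow from (4) with $q=L^2$.

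For (c), each fixed $h>0$ satisfies $\bar\Phi(u-h)\le e^{O(\sqrt L)}\bar\Phi(u)+n^{-2}$, uniformly in $u$. Since $x_2\ge n^\zeta x_1$, this gives $z(2x_1)-z(x_2/2)\to\infty$. Also $z(2x_1)\to\infty$ and $z(2x_1)=O(d^{1/8})$. By Cramér's theorem, $P(Z\ge z(2x_1))=o(1)\,P(Z\ge z(x_2/2))$. Now apply (4). ∎

The last lemma shows that the errors in Lemma 3.5 do not accumulate. Extinction counts as leaving any set of states.

**Lemma 3.7.** *Let $\mathcal S$ be a set of states and $V$ a real function on it. Suppose that the following hold from every state of $\mathcal S$ with $V\le1$.*

(i) *With probability at least $1-e^{-n^\zeta/2}$, the chain leaves $\mathcal S$ or $V'\le\max(V,\frac12)+n^{-\zeta/3}$.*

(ii) *If $V\ge\frac12$, then with probability at least $c$, the chain leaves $\mathcal S$ or $V'\le V-L^{-3}$.*

*Let $H=\exp(n^{\zeta/5})$, and start in $\mathcal S$ with $V\le\frac12$. With probability at least $1-1/H$, we have $V\le1$ until time $H$ or the first exit from $\mathcal S$, whichever comes first.*

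*Proof.* Let $\omega=n^{\zeta/4}$ and $W_r=e^{\omega V_r}$. Set $W_r$ to zero once the chain has left $\mathcal S$, or the event in (i) has failed, or $V$ has exceeded $1$ at an earlier time.

If $V_r\in[\frac12,1]$, the conditional mean of $W_{r+1}$ is at most
$$W_r\big((1-c)e^{\omega n^{-\zeta/3}}+e^{-\omega L^{-3}}\big)\le W_r .$$
If $V_r<\frac12$, then $W_{r+1}\le2e^{\omega/2}$. Hence $EW_r\le2(r+1)e^{\omega/2}$. By Markov's inequality, the total failure probability is $O(H^2e^{-\omega/2}+He^{-n^\zeta/2})$, which is less than $1/H$. ∎

### 3.3 Proof of Theorem 3.1

Call a state *fair* if $s\ge n^\delta$ and $\beta(S)\le1$. Call it *fresh* if $\kappa\le L^{-2}$ and $\beta(S)\le L^{-1/2}$. The initial state has $\kappa\le L^{-2}$, and its bias is $O(\sqrt{\log L})$ by Lemma 3.2(b). By Lemmas 3.6(b) and 3.5(i), the next state is fresh w.h.p. So we may start from a fresh state. In the first two cases we take $\delta=\min(\gamma,2-\gamma)/4$.

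**Case 1: $t>t_c$, so $A>B$.** Let $s_1=\sqrt d/L$ and $\mathcal S=\{s\ge s_1\}$. By (2), every fair state in $\mathcal S$ has
$$a_i=-(A-B1_{i\in S})\kappa+O(1)\quad\text{for all }i.\tag{6}$$

*The chain stays fair while in $\mathcal S$.* We apply Lemma 3.7 with $V=\beta(S)$. Lemma 3.5 gives condition (i). It also gives (ii) when $\kappa\le L^{-2}$. For larger $\kappa$, it suffices to show that w.h.p. either $\lambda=o(1)$ or $s'<s_1$.

- If $L^{-2}<\kappa\le L^{1/3}$, Lemma 3.6(b) gives $s'\ge n^{1-\delta}\gg s$ w.h.p.
- If $\kappa>L^{1/3}$, then by (1) and (6) each point joins $\mathbf c_S$ with probability at most $e^{-cL^{2/3}}$. By Markov's inequality, w.h.p. $S'=S^+$ and $|S'\cap S|=o(s_1)$.

*The exit time from $\mathcal S$.* By (6) and Lemma 3.6(a), a step from a fair state leaves $\mathcal S$ with probability at least $n^{-\alpha(1-\gamma/2)-o(1)}$. By Lemma 3.6(b), a step from a fair state with $s\ge\sqrt d$ gives $s'<\sqrt d$ with probability at most $n^{-\alpha(1-\gamma/2)+o(1)}$. So w.h.p. the exit time is $n^{\alpha(1-\gamma/2)+o(1)}$.

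*After the exit.* Suppose that $L\le s<s_1$. Then $\kappa>L$, and (2) with Lemma 3.2(b) gives $a_i\le-c\kappa+C\sqrt L\le-cL/2$ for all $i$. By (1), extinction follows in one step w.h.p.

It remains to exclude an exit at a size in $[1,L)$. This matters because, for example, a singleton reproduces its own point as its center and survives. We claim that, uniformly over fair states in $\mathcal S$ and over $R$,
$$P(1\le|R^+|<L)\le o(1)\,P(|R^+|<s_1)+2e^{-L^2}.\tag{7}$$
This suffices: the first exit happens at only one step, so summing (7) over the polynomially many steps gives $o(1)$.

To prove (7), put $q=L^2$, $x_1=q^9$ and $z_1=z(2x_1)$. Passing to subsequences, we may assume that $z_1\to\infty$ or that $z_1\le C$. In the first case, Lemma 3.6(c) gives (7).

In the second case $\Lambda(C)\le2L^{18}$. By (6) for the points of $S^c$, this forces $R=S$ and $\kappa\ge c\sqrt L$. Since $A>B$, every margin is then at most $-c\sqrt L$. Let $z_2=\max(z_1,-L^{1/4})$ and $z_3=z_2+L^{-1/4}$. The inequality $\bar\Phi(u+h)\le e^{-uh}\bar\Phi(u)$ for $u,h\ge0$ gives
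$$\Lambda(z_3)\le e^{-cL^{1/4}}\Lambda(z_2)\le2L^{18}e^{-cL^{1/4}}=o(1).$$
By Cramér's theorem, $\max_iX_i<z_3$ w.h.p.

Thus, outside an event of probability $o(1)$, $Z\ge z_3$ implies $S^+=\emptyset$, and $Z<z_1$ implies $|S^+|\ge x_1$ by Lemma 3.4. Moreover,
$$P(z_1\le Z<z_3)\le P(Z<-L^{1/4})+P(z_2\le Z<z_3)=o(1).$$
So the left side of (7) is $o(1)$, while $P(|S^+|<s_1)\ge P(Z\ge z_3)-o(1)\ge c$. This proves (7).

**Case 2: $1<t<t_c$, so $0<A<B$.** Let $s_1=\sqrt d\,n^{-\zeta/4}$ and $\mathcal S=\{s\ge s_1\}$. A cluster can now keep its members for a long time, so its bias need not be diluted. We use instead
$$V=\max\big\{-(B-A)\kappa-\theta f'(\theta)g_0(S),\ \ -A\kappa+\theta f'(\theta)g_0(S)\big\}.$$
On $\mathcal S$ we have $\kappa s^{-1/2}=o(1)$ and $\kappa s/m=o(1)$. Hence $V\le1$ implies
$$a_{\rm in}\ge-3,\qquad a_{\rm out}\le3.\tag{8}$$
If moreover $\kappa>L^{-2}$, then $V=\max(-a_{\rm in},a_{\rm out})+o(1)$.

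*The bound $V\le1$ persists.* We check the conditions of Lemma 3.7. If $\kappa\le L^{-2}$, Lemma 3.5(i) gives $V'\le o(1)$, and both conditions hold.

Otherwise let $\rho=|S'\cap S|/s$. Then $\lambda\kappa=\rho\kappa'$, so $\kappa'=\lambda\kappa+(1-\rho)\kappa'$. Unless the chain leaves $\mathcal S$, Lemma 3.5(ii) gives
$$V'\le\lambda V-\min(A,B-A)(1-\rho)\kappa'+O(n^{-\zeta/2}).\tag{9}$$
This proves condition (i).

If $V\in[\frac12,1]$, then one of $a_{\rm in},a_{\rm out}$ lies in $[-2,2]$. With probability at least $c$, the corresponding $p_{\rm in}$ or $p_{\rm out}$ lies in $[0.4,0.6]$. By (3), each new cluster then receives between one third and two thirds of the corresponding part, $S$ or $S^c$.

- If that part is $S^c$, then $s'\ge m/6$ and $\lambda=o(1)$.
- If that part is $S$, then $\rho\le2/3$. In addition, either $\lambda\le\frac12$ or $\kappa'\ge\lambda\kappa\ge L^{-2}/2$.

In each case (9) gives $V'\le V-L^{-3}$, which proves condition (ii). So w.h.p. (8) holds until time $H=\exp(n^{\zeta/5})$ or the exit from $\mathcal S$.

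*The exit does not overshoot.* By (8) and Lemma 3.3, each $R$ contains at least $s/2$ points whose margin toward $R$ is at least $-4$. Hence $\Lambda(z)=\Omega(s)\gg n^\delta$ for every fixed $z$, that is, $z(2n^\delta)\to\infty$. Lemma 3.6(c) with $q=n^\zeta$ gives
$$P(s'<n^\delta)\le o(1)\,P(s'<s_1)+4e^{-n^\zeta}.$$
Summing as in Case 1, w.h.p. any first exit before time $H$ lands at a size $n^\delta\le s<s_1$.

*The chain then freezes.* In such a state $\kappa>n^{\zeta/4}$. By (2) and Lemma 3.2(b), $a_i\ge c\kappa$ on $S$ and $a_i\le-c\kappa$ on $S^c$. By (1), the state changes with probability at most $2n\exp(-cn^{\zeta/2})=o(1/H)$ per iteration. Hence $T\ge H$ w.h.p.

**Case 3: $t=1$, so $A_s=0$.** Here $\delta$ is an arbitrarily small constant. Let $\mathcal S=\{s\ge n^\delta\}$, and call the other states *tiny*.

In a fair state $a_{\rm out}=O(1)$. So Lemma 3.6(b) gives, for $0<b<1$ and $x=n^{b+o(1)}$,
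$$P(s'<x)\le n^{-\alpha(1-b)+o(1)}.\tag{10}$$
In particular, w.h.p. $s'\ge n^{1-\delta}$, and then $\beta(S')=o(1)$ by Lemma 3.5. Thus Lemma 3.7 applies with $V=\beta(S)$. By (10) with $b=\delta$, we have $T\ge n^{\alpha(1-\delta)-o(1)}$ w.h.p. This proves the lower bound.

*Extinction from a fair state.* Call a fair state *regular* if $\kappa\le1$. In a regular state all margins are $O(1)$, and $X_i+\alpha Z$ has variance $(1+\alpha)\tau^2+o(1)$. By Cramér's theorem,
$$P(X_i\ge Z\ge u_b)\le P\big(X_i+\alpha Z\ge(1+\alpha)u_b\big)=n^{-(1+\alpha)b+o(1)}.\tag{11}$$
For every fixed $b>1$, (5) and (11) give
$$P(S^+=\emptyset)\ge n^{-\alpha b+o(1)}-n^{1-(1+\alpha)b+o(1)}=n^{-\alpha b+o(1)}.$$
A fair state is followed w.h.p. by a regular one. So from any fair state, extinction occurs within two steps with probability at least $n^{-\alpha-o(1)}$. It remains to show that tiny states cause no delay.

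*Recovery from a tiny state.* Fix a small $\eta>0$, independent of $\delta$. The constants in the rest of this step are also independent of $\delta$. Call a point $j$ *atypical* if $|g_{0j}|>\eta\sqrt L$. By Lemma 3.2(b), there are at most $n^{1-c_1}$ atypical points, where $c_1=c_1(\eta)>0$. We claim that if a tiny $S$ contains no atypical point, then the state two steps later is fresh with probability at least $1-n^{-c_2}$, where $c_2=c_2(\eta)>0$.

We use the following observation twice. Suppose that at least $m/4$ points have $|a_i|\le h\sqrt L$, for a small constant $h$. By Hoeffding's inequality, $|Z|\le h\sqrt L$ with probability at least $1-n^{-ch^2}$. Lemma 3.4 then gives $s'\ge n^{1-Ch^2}$, except with probability $2e^{-L^2}$.

In our tiny state, $|g_0(S)|\le\eta\sqrt L$. The average of $g_i(S)$ over $i\in I$ equals the average of $g_j(I)$ over $j\in S$. So Lemma 3.2(b) shows that $|g_i(S)|\le C$ for at least half of all points. By (2), the observation applies with $h=C\eta$. For small $\eta$, the new state has $\kappa\le L^{-2}$, and its bias is at most $C\eta\sqrt L$ by Lemma 3.2(b). Applying the observation again, together with Lemma 3.5(i), proves the claim.

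*The upper bound.* Consider the following three events, each starting at a given time.

- A regular state is followed by a tiny state containing an atypical point. By Lemma 3.4, $|R^+|<n^\delta$ forces $Z\ge u_{1-2\delta}$, except with probability $e^{-L^2}$. By (11), the probability is at most $n^{1-c_1-(1+\alpha)(1-2\delta)+o(1)}$.
- A fair state is followed by a fair state with $\kappa>1$, and then by a tiny state. By (10), the probability is at most $n^{-\alpha(1-\gamma/2)-\alpha(1-\delta)+o(1)}$.
- A fair state is followed by a tiny state with no atypical point, and the state two steps later is not fresh. The probability is at most $n^{-\alpha(1-\delta)-c_2+o(1)}$.

For small enough $\delta$, each bound is $o(n^{-\alpha-\delta})$. So w.h.p. none of these events starts in the first $n^{\alpha+\delta}$ iterations, and the conclusion of Lemma 3.7 holds from every fresh state in this period. Until extinction, the chain then visits a fair state at least once in every three steps.

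This gives $\Omega(n^{\alpha+\delta})$ disjoint two-step trials. Each ends in extinction with conditional probability at least $n^{-\alpha-o(1)}$. Hence $T\le n^{\alpha+\delta}$ w.h.p., and $\delta$ was arbitrarily small. ∎

**Remark 3.8.** If a cluster has mean $u$ in some coordinate, the expected average product of its points with its sampled center in that coordinate is $uf(u)$. The second derivative of this function at $\theta$ is $2(B-A)/\sigma^2$. So $t>t_c$ holds exactly when that derivative is negative. At the two ends of the family the function is $u^2$ and $|u|$, both of which are convex. The fastest regime therefore comes from a property that neither endpoint has.

## 4. Escaping from Traps

We return to the full model. Let $T^*$ be the first iteration at which the partition is the planted one.

**Theorem 4.1.** *Let $0<\varepsilon<1/4$, and start from a trap chosen independently of the data. Then w.h.p.:*

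1. *for SoftModes$(t)$ with $t_c<t<\infty$, $T^*=n^{\alpha(1-\gamma/2)+o(1)}$;*
2. *for SoftModes$(1)$, $T^*=n^{\alpha+o(1)}$;*
3. *for SoftModes$(t)$ with $1<t<t_c$, and for $k$-modes, the accuracy stays at most $1-1/k$ for $\exp(n^c)$ iterations;*
4. *for $k$-means, the accuracy stays at most $1-1/k$ forever.*

*In the first two cases, the planted partition then persists for $\exp(n^c)$ iterations.*

*Proof.* Let $U_j$ be the mean of $j$ independent uniform signs, and let $\phi_j=\theta\,E[U_jf(\theta U_j)]>0$. For $j\ge2$ we have $E|U_j|\le\frac12$. Since $\theta>\frac12$,
$$\phi_1=\theta f(\theta)\ge\theta^2>\theta/2\ge\phi_j\qquad(j\ge2).\tag{12}$$

*Separation of the classes.* Let $t$ be finite. W.h.p. every data point $x$ satisfies the following.

- If $J$ is a subset of another class, or a union of other classes, then $\langle x,\mu_J\rangle=o(d)$.
- If $J$ is a union of $j$ classes including that of $x$, then $\langle x,\mu_J\rangle=(\phi_j+o(1))d$.
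- If $J$ is a subset of the class of $x$ and $|J|\ge m/2$, then $\langle x,\mu_J\rangle=(\phi_1+o(1))d$.
- If $x'$ is another point of the class of $x$, then $\langle x,x'\rangle=(\theta^2+o(1))d$.

For unions of classes and for pairs of points, these follow from Hoeffding's inequality. The third statement follows from Lemma 3.2(a,b) and the Cauchy–Schwarz inequality. For a subset $J$ of another class $b$, the variable $\langle x,\mu_J-f(\theta)v_b\rangle$ is a sum of $d$ independent centered terms of sub-Gaussian norm $O(|J|^{-1/2})$. A union bound makes it $O(\sqrt{dL})$ for all $x$ and $J$, and $\langle x,v_b\rangle=O(\sqrt{dL})$ as well.

Replacing $\mu_J$ by the sampled center changes each inner product by at most an arbitrarily small constant times $d$, except with probability $e^{-cd}$ per iteration. So for $\exp(n^c)$ iterations, apart from reseeding, whole classes stay in their clusters and each split class evolves as the chain of Section 3. Theorem 3.1 now gives all the lower bounds for finite $t$. Until a cluster empties, some cluster contains two whole classes, so the accuracy is at most $1-1/k$.

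*Reseeding.* Whenever a cluster is empty, counting shows that some cluster is a union of at least two classes. By (12), the farthest point lies in such a cluster, and the new center captures exactly the class of that point. So within $k$ iterations of the last extinction there are $k$ nonempty clusters, each a union of classes. This is the planted partition, and it persists by the separation above.

*$k$-modes.* The bounds for unions of classes also hold with $f=\operatorname{sign}$. Suppose that a class is split independently of the data into parts of size at least $m/L$. Then both parts have the codeword as their majority vector, except with probability $2de^{-cm/L}$. All points of the class are then tied, so the next split is given by fair coins independent of the data. Its parts have size at least $m/L$, except with probability $e^{-cm}$. A union bound over $\exp(n^c)$ such splits proves the claim.

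*$k$-means.* Apply the separation bounds with $f(u)=u$. The squared distance from a point to the centroid of a cluster made of other classes is at least $d-o(d)$. Its squared distance to its own centroid is $(1-\theta^2/j+o(1))d$ if its cluster is a union of $j$ classes. For a split class, the same formula with $j=1$ holds for the centroid of the larger part. So again each split class evolves on its own.

The two initial centroids of a split class differ w.h.p. Whenever they differ, each part has a point strictly on its own side of their bisector, because its mean lies there. Hence both new parts are nonempty, and their centroids again lie strictly on opposite sides of that bisector. By induction, no cluster ever becomes empty. ∎

**Remark 4.2.** The condition $\varepsilon<1/4$ is used only in the reseeding step. The statement about $k$-modes relies on the random tie-breaking specified in [GKP22]. With a fixed tie-breaking order, one of two identical centers would lose all its points at once.

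## 5. Conclusion

Soft rounding can take $k$-modes out of a trap in polynomially many iterations, by making one of two duplicate centers lose all its points. We found the exponent of this time for $t=1$ and for $t>t_c$, and showed that the algorithm stays trapped for superpolynomial time in between.

Several questions remain. We have not treated the critical value $t=t_c$, classes shared by three or more centers, or growing $k$. For $1<t<t_c$ we proved only a lower bound, and the true order of the escape time is open.
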